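# Boundary stress approximation for Navier–Stokes flow with curved walls on straight-sided meshes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shape sensitivities in viscous flow depend on the stress at the wall. For Taylor–Hood elements, Walker and Shelley proved that a variational approximation of this stress has error $O(h^{3/2})$ in $L^2$, provided the mesh is quasi-uniform and fits the domain exactly. We treat straight-sided meshes inscribed in a smooth curved domain. Throughout, the flow is steady and nonsingular, and the meshes are shape regular, inf-sup stable and sufficiently fine. For every smooth peristaltic channel that is not flat, we construct quasi-uniform meshes on which their method is exactly first order. We then shift the boundary condition and add one wall integral. For velocity degree $k\ge2$, in two or three dimensions, with $(u,p)\in W^{k+1,\infty}\times W^{k,\infty}$, a quasi-uniform wall mesh of size $h_\Gamma$, and wall data accurate to $O(h_\Gamma^{k+1})$, the modified stress has error $O(h_\Gamma^k)$ in the maximum norm. This remains true when the interior mesh coarsens like a power $\gamma<1/2$ of the distance to the wall. At $\gamma=1/2$, where interior elements may have size $h_\Gamma^{1/2}$, the bound acquires one logarithm. We also obtain $L^2$ estimates under weaker regularity on quasi-uniform meshes.

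## 1. Introduction

The force that a fluid exerts on a wall is often the purpose of a flow computation. In hemodynamics it gives the wall shear stress. In the design of a peristaltic pump it enters the shape derivatives of the power and the flux. Such walls are curved, whereas front-tracking codes usually represent them by polygons.

Walker and Shelley [1] optimize peristaltic pumps with quadratic velocities and linear pressures. Adapting [2], they recover the boundary stress from the residual of the momentum equation. Their main error estimate [1, Theorem 4] is $O(h^{3/2})$ in $L^2(\Gamma)$. It assumes $(u,p)\in H^3\times H^2$, a quasi-uniform mesh, and $\Omega_h=\Omega$. They remark that $W^{3,\infty}\times W^{2,\infty}$ regularity gives $O(h^2\ln(1/h))$, and that approximating the domain by a polygon contributes $O(h^2)$ [1, Remarks 6 and 7].

More is now known when the mesh fits the domain. For scalar problems, $L^2$ flux estimates of order $h^k$, up to logarithms, are developed in [3–5]. In [5] the regularity is $B^{k+3/2}_{2,1}$ and there is no logarithm for $k\geq2$. Pfefferer and Winkler [6] double the order, up to logarithms, by concentrating the mesh at the boundary. They treat the $L^2$ flux error of linear elements for Poisson's equation on polygons. For Stokes and Navier–Stokes flow, maximum norm estimates of the velocity gradient and pressure on convex polyhedra with quasi-uniform meshes are given in [7–9]; see [10] for localized Stokes estimates.

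For approximated walls, Boffi and Li [11] prove Stokes error bounds of order $h^{3/2}$ in energy and $h^2$ in $L^2(\Omega)$ on straight-sided meshes. Reduced rates for the wall shear stress are observed numerically in [12], and [13] describes a failure of the boundary gradient for divergence-free elements. We know of no earlier sharp estimate for the Taylor–Hood boundary stress on such meshes.

In this paper, we prove three results for nonsingular steady flows with smooth walls, under the mesh hypotheses of Section 3.1 and for small $h$.

- Theorem 1 is a localized pointwise estimate for the velocity gradient and pressure. It includes the domain error and requires neither convexity nor quasi-uniformity.
- Theorem 2 concerns a modified stress, computed with a quasi-uniform wall mesh and sufficiently accurate wall data. For $W^{k+1,\infty}\times W^{k,\infty}$ solutions, its maximum norm error is $O(h^k)$ on quasi-uniform meshes and $O(h^{2k}|\ln h|)$ on boundary concentrated meshes. For the elements of [1] these rates are $h^2$ and $h^4|\ln h|$, and the modification needs only the wall vertices. The rate $h^{3/2}$ under $H^3\times H^2$ regularity is also extended to curved walls.
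- Theorem 3 shows that a modification is necessary. On suitable quasi-uniform meshes of any non-flat peristaltic channel, the stress of [1] is exactly first order. Thus [1, Theorem 4] does not carry over unchanged to polygonal walls.

Several ingredients are borrowed. Boundary value correction goes back to [14], and the nodal form used here is essentially that of Ruas [15]. Localized pointwise estimates are due to Schatz [16], and gradient estimates on graded meshes appear in [17]. Our local energy argument follows the method of [18,19]. The idea of doubling the order by grading comes from [6].

Sections 2 and 3 describe the problem and its discretization. The three theorems are proved in Sections 4, 5 and 6, and Section 7 discusses their scope. Two auxiliary calculations are placed in the appendices.

## 2. Fluid problem

### 2.1. Governing equations

Let $d\in\{2,3\}$. Let $\Omega$ be a bounded connected domain in $\mathbb R^d$, or in the periodic space $\mathbb R^d/\mathbb Z\mathbf e_1$, with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$. We consider

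$$
(u\cdot\nabla)u-\nabla\cdot\sigma=0,\quad \nabla\cdot u=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma, \tag{1}
$$

where $\sigma=\sigma(u,p)=-pI+Re^{-1}D(u)$ and $D(u)=\nabla u+(\nabla u)^\dagger$. The *peristaltic channel* of [1] is the periodic case with $d=2$, two walls $\Gamma^\pm$, and $g=\pm\tau$ on $\Gamma^\pm$. Here $\tau$ is the positively oriented unit tangent.

Fix $k\ge2$. We always assume $(u,p)\in H^{k+1}(\Omega)\times H^k(\Omega)$. We also fix an integer $1\le m\le k$ such that $u\in C^{m,1/2}(\overline\Omega)$. The value $m=1$ is always allowed, and $m=k$ is allowed if $u\in W^{k+1,\infty}$.

Extend $(u,p)$ outside $\Omega$ by Stein's operator, which preserves Sobolev and Besov regularity. The residuals

$$
f_0:=(u\cdot\nabla)u-\nabla\cdot\sigma,\qquad f_1:=\nabla\cdot u \tag{2}
$$

vanish in $\Omega$, but need not vanish outside it.

### 2.2. Linearized equations

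Put $\ell w=(u\cdot\nabla)w+(w\cdot\nabla)u$ and

$$
\begin{aligned}
\mathcal A((w,q),(v,q'))&=\int_\Omega\sigma(w,q):\nabla v-q'\,\nabla\cdot w,\\
\mathcal B((w,q),(v,q'))&=\mathcal A((w,q),(v,q'))+\int_\Omega \ell w\cdot v .
\end{aligned} \tag{3}
$$

The form $\mathcal A$ is symmetric. We assume that $(u,p)$ is *nonsingular*, meaning that $\mathcal B$ defines an isomorphism from $H^1_0(\Omega)^d\times L^2_0(\Omega)$ onto its dual. The Reynolds number need not be small.

Let $s\in\{2,4\}$, and let $(w,q)$ solve the linearized or adjoint problem with right-hand side $(v,q')\mapsto\int_\Omega z\cdot v+bq'$. After moving the lower order terms to the right, Stokes regularity [20, Chapter IV] gives

$$
\|w\|_{W^{2,s}}+\|q\|_{W^{1,s}}\le C\big(\|z\|_{L^s}+\|b\|_{W^{1,s}}\big). \tag{4}
$$

We write $[w,q]:=|w|+|\nabla w|+|q|$. The symbol $\|\cdot\|_O$ is the $L^2$ norm over the part of $O$ on which the function is defined. Without a subscript, the norm is taken over the whole domain. Constants may depend on $\Omega$, $Re$, $k$, $(u,p)$ and the constants in the hypotheses, but not on the individual mesh.

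## 3. Finite element method

### 3.1. Meshes and spaces

Let $\mathcal T_h$ be a shape regular family of conforming meshes of closed straight simplices. They fill polyhedral domains $\Omega_h$, with boundary $\Gamma_h$ and outer normal $\nu_h$. Set $h_T=\operatorname{diam}T$, $h=\max h_T$, and $h(x)=\max\{h_T:x\in T\}$.

Let $\mathbb U_h$ be the continuous vector fields of piecewise degree $k$, and $\mathbb P_h$ the continuous functions of piecewise degree $k-1$. The subspace $\mathbb U_h^0$ has zero boundary values, and $\mathbb P_h^0$ has zero mean. Nodal interpolation into either space is denoted by $I_h$. The forms (3), integrated over $\Omega_h$, are $\mathcal A_h$ and $\mathcal B_h$. We make three hypotheses.

**(M1) Inscribed mesh.** The vertices of $\Gamma_h$ lie on $\Gamma$. The closest point map $\Pi:\Gamma_h\to\Gamma$ is bijective, with $|\Pi x-x|\le Ch(x)^2$ and $|\nu(\Pi x)-\nu_h(x)|\le Ch(x)$. There is a uniformly bi-Lipschitz map $F$ from $\overline\Omega_h$ onto $\overline\Omega$ that satisfies $|F(x)-x|\le Ch(x)$ and is the identity on simplices not meeting $\Gamma_h$.

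**(M2) Stability.** The pair $\mathbb U_h^0\times\mathbb P_h^0$ is uniformly inf-sup stable.

**(M3) Grading.** For some $0\le\gamma<1$,
$$
h(y)\le C\,h(x)^{1-\gamma}\big(h(x)+|x-y|\big)^\gamma\qquad\text{for all }x,y\in\overline\Omega_h .
$$

The first two hypotheses are standard; see [21] and [11]. In particular, they hold for fine shape regular inscribed triangulations in two dimensions when each triangle has an interior vertex. The case $\gamma=0$ of (M3) is quasi-uniformity.

### 3.2. Imposing the wall velocity

For every velocity node $a\in\Gamma_h$, choose a simplex $T_a\ni a$, a point $a^*$ with $|a^*-a|\le Ch(a)^2$, and a value $g_a$. We seek $(u_h,p_h)\in\mathbb U_h\times\mathbb P_h$ such that

$$
\mathcal A_h((u_h,p_h),(v,q))+\int_{\Omega_h}(u_h\cdot\nabla)u_h\cdot v=0
\qquad\text{for all }(v,q)\in\mathbb U_h^0\times\mathbb P_h^0, \tag{5}
$$

$$
(u_h|_{T_a})(a^*)=g_a\ \text{ for all }a,\qquad \int_{\Omega_h}(p-p_h)=0. \tag{6}
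$$

Polynomials are evaluated outside their simplex when necessary. The last condition only matches the arbitrary constants in the two pressures. Since $q$ has zero mean in (5), no compatibility condition on the $g_a$ is needed.

The accuracy of the wall data is measured by
$$
\varepsilon_a:=|g_a-u(a^*)|,\qquad \varepsilon:=\max_a\varepsilon_a .
$$
If $\Gamma$ is known, the choice $a^*=\Pi a$, $g_a=g(a^*)$ gives $\varepsilon=0$.

The method of [1] has $k=2$, $a^*=a$ and $g_a=\pm\hat\tau(a)$. The field $\hat\tau$ is piecewise linear. At a vertex whose adjacent edges have lengths $l_\pm$ and unit tangents $\tau_\pm$, it equals

$$
\hat\tau=\frac{l_+\tau_-+l_-\tau_+}{|l_+\tau_-+l_-\tau_+|}. \tag{7}
$$

Then $|\hat\tau-\tau\circ\Pi|\le Ch(x)^2$ on $\Gamma_h$ (see Appendix B), so $\varepsilon\le Ch^2$.

### 3.3. Stress approximation

We wish to approximate $\mathbf t:=(\sigma\nu)\circ\Pi$ on $\Gamma_h$. Let $\mathbb B_h$ be the continuous vector fields of piecewise degree $k-1$ on $\Gamma_h$, and let $\sigma_h=\sigma(u_h,p_h)$. The stress $\mathbf t_h^0\in\mathbb B_h$ of [1] is defined by

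$$
\int_{\Gamma_h}\mathbf t_h^0\cdot v=R_h(v):=\int_{\Omega_h}\sigma_h:\nabla v+(u_h\cdot\nabla)u_h\cdot v
\qquad\text{for all }v\in\mathbb B_h . \tag{8}
$$

By (5), it does not matter how $v$ is extended to an element of $\mathbb U_h$.

Choose piecewise continuous approximations $x^*(x)$ and $\nu^*(x)$ on $\Gamma_h$ with

$$
|x^*-\Pi x|+|\nu^*-\nu(\Pi x)|\le Ch(x)^k . \tag{9}
$$

The *modified stress* $\mathbf t_h\in\mathbb B_h$ is defined by

$$
\int_{\Gamma_h}\mathbf t_h\cdot v=R_h(v)+\int_{\Gamma_h}\big(\sigma_h(x^*)\nu^*-\sigma_h\nu_h\big)\cdot v
\qquad\text{for all }v\in\mathbb B_h . \tag{10}
$$

On each face, $\sigma_h(x^*)$ is computed from the polynomial on the adjacent simplex.

**Remark 1** (*Data from the vertices alone*). Consider the peristaltic channel with $k=2$. In (9) one may take $x^*=x$ and obtain $\nu^*$ by rotating $\hat\tau$.

For (6), use Cartesian coordinates aligned with a wall edge containing $a$. The wall is locally the graph of a function $f$. Let $\hat f$ be the cubic through the endpoints of the edge and their two neighbors. Then $|f-\hat f|\le Ch(a)^4$ and $|f'-\hat f'|\le Ch(a)^3$. For $a=(a_1,0)$, take $a^*=(a_1,\hat f(a_1))$, and let $g_a$ be the appropriately oriented unit tangent of the cubic there. Since $u$ is Lipschitz, $\varepsilon_a\le Ch(a)^3$.

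## 4. Pointwise discretization error

### 4.1. Preliminary estimates

Let $S$ be the union of all simplices that touch a simplex meeting $\Gamma_h$. We work on balls whose radii are at least $L$ times the local mesh size. The large parameter $L$ will be fixed in Proposition 1. **Until then, all constants are independent of $L$**, and $h\le L^{-2}$.

Define $r(x)=\sup_{y\in\overline\Omega_h}\big(Lh(y)-|x-y|/100\big)$. This function has Lipschitz constant $1/100$, and $r\le1/L$. By (M3) and Young's inequality,

$$
Lh(x)\le r(x)\le CL^{1/(1-\gamma)}h(x)\qquad\text{on }\overline\Omega_h . \tag{11}
$$

Choose a maximal set of points $x_i\in\overline\Omega_h$ with $|x_i-x_j|\ge\frac12\max(r_i,r_j)$ for $i\neq j$, where $r_i=r(x_i)$. The finitely many balls $B_i=B(x_i,r_i)$ cover $\overline\Omega_h$. The dilates $10B_i$ have bounded overlap, and a simplex meeting $10B_i$ has diameter at most $2r_i/L$.

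Let $\mathcal J=\{j:B_j\cap S\ne\emptyset\}$. For $j\in\mathcal J$, both $\Gamma\cap4B_j$ and $\Gamma_h\cap4B_j$ have measure at least $cr_j^{d-1}$. With $\varrho_{ij}=|x_i-x_j|+r_i+r_j$, define the matrices

$$
\mathsf K_{ij}=\Big(\frac{r_j}{\varrho_{ij}}\Big)^{d+m},\qquad
\mathsf W_{ij}=1_{\mathcal J}(j)\Big(\frac{r_j}{\varrho_{ij}}\Big)^{d},\qquad
\mathsf T=\mathsf K+\mathsf W\mathsf K .
$$

Inequalities between vectors or matrices are understood entrywise. Since $\mathsf K_{ii}=2^{-d-m}$, we have $\mathsf K+\mathsf W\le C\mathsf T$. For a function $f$ on $\Omega_h$, let $\langle f\rangle_i=r_i^{-d/2}\|f\|_{B_i}$. Covering $5B_i$ by neighboring balls gives

$$
r_i^{-d/2}\|f\|_{5B_i}\le C(\mathsf K\langle f\rangle)_i,\qquad
\int_S|f|\le C(\mathsf W\langle f\rangle)_i , \tag{12}
$$

where the second bound uses $\varrho_{ij}\le C$.

**Lemma 1** (absorption). *With $A=C(\ln L)^2$, we have $\mathsf T\mathbf 1\le A\mathbf 1$ and $\mathsf T^2\le A\mathsf T$. Consequently, for nonnegative vectors $X,Z$ and numbers $c,\delta\ge0$ with $\delta A\le\frac12$,*

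$$
X\le\mathsf TZ+c\mathbf 1+\delta\,\mathsf TX\quad\Longrightarrow\quad X\le2\,\mathsf TZ+2c\mathbf 1. \tag{13}
$$

**Proof.** Fix $i$, and consider the indices $j$ with $R\le\varrho_{ij}<2R$, where $R=2^nr_i$. Bounded overlap gives $\sum r_j^d\le CR^d$ and $\sum_{j\in\mathcal J}r_j^{d-1}\le CR^{d-1}$ over these indices. By (11) and (M3),
$$
r_j/\varrho_{ij}\le\min\big(1,\,CL^{1/(1-\gamma)}2^{-n(1-\gamma)}\big).
$$
Summing over $n\ge0$ bounds the row sums of $\mathsf K$ and $\mathsf W$ by $C\ln L$.

Next, note that $\varrho_{il}\le\varrho_{ij}+\varrho_{jl}$. Thus either $\varrho_{jl}\ge\varrho_{il}/2$, or $\varrho_{ij}\ge\varrho_{il}/2>\varrho_{jl}$. These two cases give
$$
\mathsf X_{ij}\mathsf Y_{jl}\le C(\mathsf X_{ij}+\mathsf X_{lj})\mathsf Y_{il}
\qquad\text{for }(\mathsf X,\mathsf Y)=(\mathsf K,\mathsf K),\ (\mathsf K,\mathsf W),\ (\mathsf W,\mathsf W).
$$
Hence $\mathsf X\mathsf Y\le C(\ln L)\mathsf Y$ for these three pairs. Expanding $\mathsf T^2$ proves the first assertion. Iterating the hypothesis of (13) and summing a geometric series proves the second. □

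### 4.2. Local energy estimate

In this subsection and the next we consider any pair
$$
(e,\pi)=(\eta,\zeta)+(\theta,\vartheta),\qquad (\theta,\vartheta)\in\mathbb U_h^0\times\mathbb P_h,\qquad \int_{\Omega_h}\pi=0,
$$
with the following properties. For some bounded function $\Theta\ge0$ and some $n\in L^4(\Omega_h)^d$,

$$
h(x)^{-1}|\eta|+|\nabla\eta|+|\zeta|\le\Theta, \tag{14}
$$

$$
\Big|\mathcal B_h((e,\pi),(v,q))-\int_{\Omega_h}n\cdot v\Big|
\le\int_S\Theta\,\Big([v,q]+\Big|\int_{\Omega_h}q\Big|\Big)
\quad\text{for all }(v,q)\in\mathbb U_h^0\times\mathbb P_h . \tag{15}
$$

Put $G=[e,\pi]$. Fix $i$, and abbreviate $B=B_i$ and $r=r_i$.

For $w\in H^1_0(\Omega_h)^d$, let $c(w)$ be its mean over $4B$ if $4B\subset\Omega_h$, and let $c(w)=0$ otherwise. Then

$$
\|w-c(w)\|_{4B}\le Cr\|\nabla w\|_{5B}. \tag{16}
$$

The first case is Poincaré's inequality. In the second case, $5B$ contains a ball of radius $r/2$ centered on $\Gamma$. Since $|S\cap5B|\le Cr^d/L$, a fixed fraction of $5B$ lies outside $\Omega\cup S\supset\Omega_h$. Poincaré's inequality therefore applies to the zero extension of $w$.

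We call $\Lambda(w,q)=\int_{\Omega_h}z\cdot w+bq$ a *local functional* if $z$ and $b$ vanish outside $4B$ and

$$
r\|z\|+r\|\nabla b\|+\|b\|\le1,\qquad
|\Lambda(w,q)|\le\|[w,q]\|_{5B}\quad\text{on }H_0^1(\Omega_h)^d\times L^2(\Omega_h). \tag{17}
$$

**Lemma 2.** *There is a local functional $\Lambda$ such that $\|G\|_B\le C|\Lambda(e,\pi)|+C\mathcal R$, where*
$$
\mathcal R=\|\Theta\|_{5B}+L^{-1}\|G\|_{5B}+r^{d/2}\Big(\|n\|_{L^4}+\int_S\Theta\Big).
$$

**Proof.** Let $\omega$ be a smooth cutoff supported in $3B$, equal to one on $2B$, with $|\nabla^j\omega|\le Cr^{-j}$. The interpolation estimate, Leibniz' rule and inverse estimates give, for $(w,q)\in\mathbb U_h\times\mathbb P_h$,

$$
\|\nabla(\omega w-I_h(\omega w))\|+\|\omega q-I_h(\omega q)\|
\le CL^{-1}\big(r^{-1}\|w\|_{4B}+\|\nabla w\|_{4B}+\|q\|_{4B}\big). \tag{18}
$$

Indeed, $\nabla^{k+1}w$ and $\nabla^kq$ vanish on each simplex, so every term contains a derivative of $\omega$.

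Set $w=\theta-c(\theta)$ and $(W,Z)=I_h(\omega w,\omega\vartheta)\in\mathbb U_h^0\times\mathbb P_h$. Since $Z$ has small support, subtracting its mean changes its norm by at most a factor of two. By (M2) and Korn's inequality, there is $(v_0,q)\in\mathbb U_h^0\times\mathbb P_h^0$ with $\|\nabla v_0\|+\|q\|=1$ and
$$
\|\nabla\theta\|_B+\|\vartheta\|_B\le\|\nabla W\|+\|Z\|\le C\mathcal A_h((W,Z),(v,q)),\qquad v:=v_0-c(v_0).
$$

The product rule and one integration by parts give
$$
\mathcal A_h((\omega w,\omega\vartheta),(v,q))=\mathcal A_h((\theta,\vartheta),(\omega v,\omega q))+\int_{\Omega_h}z_0\cdot w+b\vartheta,
$$
where
$$
z_0=Re^{-1}\big\{D(v)\nabla\omega+\nabla\cdot(v\otimes\nabla\omega+\nabla\omega\otimes v)\big\}-q\nabla\omega,
\qquad b=v\cdot\nabla\omega .
$$
There is no boundary term, because $v\otimes\nabla\omega=0$ on $\Gamma_h$. By (16), $r\|z_0\|+r\|\nabla b\|+\|b\|\le C$.

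Let $(v',q')=I_h(\omega v,\omega q)\in\mathbb U_h^0\times\mathbb P_h$. By (16) and (18), replacing both products with $\omega$ by their interpolants costs $O(\mathcal R)$. The pair $(v',q')$ is supported in $4B$ and satisfies
$$
r^{-1}\|v'\|+\|\nabla v'\|+\|q'\|\le C,\qquad \|v'\|_{L^{4/3}}+\|q'\|_{L^1}\le Cr^{d/2}.
$$
Hence (14), (15) and $r\le1/L$ yield
$$
\mathcal A_h((\theta,\vartheta),(v',q'))=\mathcal B_h((e,\pi),(v',q'))-\int_{\Omega_h}\ell e\cdot v'-\mathcal A_h((\eta,\zeta),(v',q'))=O(\mathcal R).
$$

If $4B\subset\Omega_h$, let $z_1$ be $z_0$ minus its mean on $4B$, extended by zero. Otherwise let $z_1=z_0$. In both cases $\int z_1\cdot\varphi=\int z_0\cdot(\varphi-c(\varphi))$ for $\varphi\in H_0^1(\Omega_h)^d$. Put $z=z_1+1_B\theta/\|\theta\|_B$, omitting the last term if $\theta=0$ on $B$. We have shown that
$$
\|[\theta,\vartheta]\|_B\le C\Big|\int_{\Omega_h}z\cdot\theta+b\vartheta\Big|+C\mathcal R .
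$$
By (16), a fixed multiple of $(z,b)$ satisfies (17). By (14), replacing $(\theta,\vartheta)$ with $(e,\pi)$ on both sides costs at most $C\|\Theta\|_{5B}$. □

### 4.3. Evaluating the local functional with an adjoint

A hat denotes composition with $F^{-1}$. Given a local functional $\Lambda$, set
$$
\hat\Lambda(w,q)=\int_{\Omega_h}z\cdot(w\circ F)+\int_\Omega\hat b\,q .
$$
By (17), $|\hat\Lambda(w,q)|\le C\|[w,q]\|_{6B}$ for $w\in H^1_0(\Omega)^d$. Define $(\phi,\psi)\in H_0^1(\Omega)^d\times L_0^2(\Omega)$ by
$$
\mathcal B((w,q),(\phi,\psi))=\hat\Lambda(w,q)\qquad\text{for all }(w,q)\in H_0^1(\Omega)^d\times L_0^2(\Omega).
$$
This problem is posed on the smooth domain, so no regularity theory on $\Omega_h$ is needed.

**Lemma 3.** *The adjoint solution satisfies*

$$
\|[\phi,\psi]\|+r\|\nabla(\nabla\phi,\psi)\|+r^{-d/2}\|\phi\|_{L^{4/3}}\le C. \tag{19}
$$

*Moreover, if $y\in\Omega$ and $R:=|y-x_i|\ge24r$, then*

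$$
[\phi,\psi](y)+R^m|\nabla^m(\nabla\phi,\psi)(y)|\le Cr^{d/2}R^{-d}. \tag{20}
$$

**Proof.** The first two bounds in (19) follow from nonsingularity and (4). For the third, solve the linearized problem with force $f\in L^4$. Its solution $(w,q)$ satisfies $\|[w,q]\|_{L^\infty}\le C\|f\|_{L^4}$ by (4). Thus $|\int_\Omega f\cdot\phi|=|\hat\Lambda(w,q)|\le Cr^{d/2}\|f\|_{L^4}$.

For (20), let $\Xi$ be any functional with $|\Xi(v,q')|\le\|[v,q']\|_{B(y,R/2)}$, and solve $\mathcal B((w,q),\cdot)=\Xi$. Then $\|[w,q]\|\le C$. In $\Omega\cap B(x_i,R/2)$ the momentum equation is homogeneous and $\nabla\cdot w$ is constant. Lemma A gives $[w,q]\le CR^{-d/2}$ on $\Omega\cap6B$. Therefore
$$
|\Xi(\phi,\psi)|=|\hat\Lambda(w,q)|\le C(r/R)^{d/2},
$$
which means that $\|[\phi,\psi]\|_{B(y,R/2)}\le C(r/R)^{d/2}$. Now apply Lemma A to the adjoint equations in this ball. □

**Lemma 4.** *Every local functional satisfies*
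$$
|\Lambda(e,\pi)|\le C\|\Theta\|_{5B}+Cr^{d/2}\Big(L^{-1/4}\big(\mathsf T\langle G+\Theta\rangle\big)_i+\|n\|_{L^4}\Big).
$$

**Proof.** Put $(\phi_F,\psi_F)=(\phi,\psi)\circ F$. Let $v\in\mathbb U_h^0$ be the Scott–Zhang interpolant [22] of $\phi_F$. Let $q\in\mathbb P_h$ be the locally $L^2$-stable Clément interpolant of $\psi_F$. Define
$$
Y=[\phi_F-v,\psi_F-q]+1_S\big([\phi_F,\psi_F]+|b|+r^{d/2}\big).
$$

*Step 1: estimate of $Y$.* We claim that

$$
\|Y\|_{B_j}\le CL^{-1/4}\,r^{d/2}r_j^{-d/2}(\mathsf K_{ij}+\mathsf W_{ij}). \tag{21}
$$

On the patch of a simplex not contained in $S$, the map $F$ is the identity, and we use the approximation properties of the interpolants. On the remaining simplices we use only their stability. For $l=1$, and also for $l=m$ where (20) applies, this gives
$$
\|Y\|_{B_j}\le C(r_j/L)^l\|\nabla^l(\nabla\phi,\psi)\|_{3B_j}+C\big\|[\phi,\psi]+|\hat b|+r^{d/2}\big\|_{\Sigma_j}.
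$$
Here $\Sigma_j$ is empty if $j\notin\mathcal J$. Otherwise it is the part of $\Omega\cap3B_j$ within distance $Cr_j/L$ of $\Gamma$, so $|\Sigma_j|\le Cr_j^d/L$.

Suppose $|x_i-x_j|\ge40r$. On $3B_j$ the distance to $x_i$ exceeds $24r$ and is comparable to $\varrho_{ij}$, and $\hat b=0$. Taking $l=m$ and using (20) gives (21), even with $L^{-1/2}$.

Suppose $|x_i-x_j|<40r$. Then $r_j\simeq r$ and $\mathsf K_{ij}\ge c$. With $l=1$, the first term is at most $C/L$ by (19). The inequality $\|f\|_{L^4}\le C\|f\|^{1-d/4}\|f\|_{H^1}^{d/4}$, together with (17) and (19), bounds the second term by $C|\Sigma_j|^{1/4}r^{-d/4}\le CL^{-1/4}$. This proves (21).

*Step 2: two consequences.* Lemma 1 and (21) give $\int_{\Omega_h}Y\le Cr^{d/2}$. Since $\int_\Omega\psi=0$ and $F$ is the identity outside $S$,
$$
\Big|\int_{\Omega_h}q\Big|\le C\int_{\Omega_h}Y\le Cr^{d/2}.
$$
We also have
$$
\|v\|_{L^{4/3}}\le\|\phi_F\|_{L^{4/3}}+C\|h(\cdot)\nabla\phi_F\|_{L^{4/3}}\le Cr^{d/2}.
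$$
Indeed, by (19) the ball $30B$ contributes at most $Cr^{1+d/4}$ to the second norm. Outside $30B$, (20) gives $h(y)|\nabla\phi_F(y)|\le Cr^{d/2}|y-x_i|^{1-d}$, and $|y|^{1-d}$ is locally in $L^{4/3}$ for $d\le3$.

*Step 3: duality.* Let $\chi_h$ be piecewise linear, zero at the vertices on $\Gamma_h$ and one at the other vertices. Set $e_0=\theta+\chi_h\eta\in H_0^1(\Omega_h)^d$. By (14),
$$
[e-e_0,0]\le C1_S\Theta,\qquad |\Lambda(e-e_0,0)|\le C\|\Theta\|_{5B}.
$$
The mean of $\hat\pi$ over $\Omega$ is $O(\int_S|\pi|)$, and $\|\hat b\|_{L^1}\le Cr^{d/2}$. Test the adjoint problem with $\hat e_0$ and with $\hat\pi$ minus its mean. The change of variables affects only integrals over $S$, so
$$
\begin{aligned}
\Lambda(e_0,\pi)&=\mathcal B((\hat e_0,\hat\pi),(\phi,\psi))+O\Big(\int_S|\pi|\,(|b|+r^{d/2})\Big)\\
&=\mathcal B_h((e,\pi),(v,q))+O\Big(\int_{\Omega_h}(G+\Theta)Y\Big).
\end{aligned}
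$$
By (15) and Step 2,
$$
|\mathcal B_h((e,\pi),(v,q))|\le Cr^{d/2}\|n\|_{L^4}+C\int_S\Theta Y .
$$
Finally, $\int_{\Omega_h}(G+\Theta)Y\le\sum_jr_j^{d/2}\langle G+\Theta\rangle_j\|Y\|_{B_j}$. Inserting (21) completes the proof. □

**Proposition 1.** *For a sufficiently large fixed $L$ and all small $h$, every pair as in Section 4.2 satisfies*
$$
\langle G\rangle\le C\,\mathsf T\langle\Theta\rangle+C\|n\|_{L^4}\mathbf 1 .
$$

**Proof.** Lemmas 2 and 4, together with (12), give
$$
\langle G\rangle\le C\,\mathsf T\langle\Theta\rangle+C\|n\|_{L^4}\mathbf 1+CL^{-1/4}\,\mathsf T\langle G\rangle .
$$
Choose $L$ so that $CL^{-1/4}A\le\frac12$, and apply (13). □

From now on $L$ is fixed, and constants may depend on it.

### 4.4. Pointwise error estimate

Let $T^*$ be the ball of radius $2h_T$ about the barycenter of $T$. Define

$$
\begin{aligned}
\Theta_T&=h_T^{k-d/2}\big(\|u\|_{H^{k+1}(T^*)}+\|p\|_{H^k(T^*)}\big)+h_T^{-1}\max_{a\in T\cap\Gamma_h}\varepsilon_a,\\
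E_T&=\big\|[u-u_h|_T,\;p-p_h|_T]\big\|_{L^\infty(T^*)},
\end{aligned} \tag{22}
$$

where an empty maximum is zero. From now on, $\Theta$ is the piecewise constant function with values $\Theta_T$. We also define

$$
\mathcal Kf(x)=\int_{\Omega_h}\frac{h(y)^mf(y)\,dy}{(h(x)+|x-y|)^{d+m}},\qquad
\mathcal Wf(x)=\int_{\Gamma_h}\frac{h(y)f(y)\,ds_y}{(h(x)+|x-y|)^{d}} . \tag{23}
$$

**Theorem 1.** *Let $(u,p)$ be a nonsingular solution as in Section 2, and assume (M1)–(M3). If $h$ and $\max_a\varepsilon_a/h(a)$ are sufficiently small, then (5)–(6) has a solution with*
$$
\max_TE_T\le C\max_T\Theta_T .
$$
*It is the only solution whose velocity lies in a certain $W^{1,\infty}$ ball about $u$, of radius independent of the mesh. With $e=u-u_h$, it satisfies*

$$
E_T\le C\Big(\mathcal K\Theta(x)+\mathcal W\mathcal K\Theta(x)+\|(e\cdot\nabla)e\|_{L^4(\Omega_h)}\Big)
\qquad\text{for all }T\text{ and }x\in T. \tag{24}
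$$

*The last term is at most $C(\max_T\Theta_T)^2$.*

**Proof.** Put $\pi=p-p_h$ and $G=[e,\pi]$.

*Step 1: consistency.* Since $H^2\subset C^0$, the Bramble–Hilbert lemma shows that the polynomial interpolants on $T$ satisfy

$$
h_T^{-1}|u-I_hu|+|\nabla(u-I_hu)|+|p-I_hp|\le C\Theta_T\quad\text{on }T^*. \tag{25}
$$

Equivalence of norms on polynomials then gives $E_T\le C(h_T^{-d/2}\|G\|_T+\Theta_T)$.

The residuals (2) vanish on simplices not meeting $\Gamma_h$. For any other simplex they vanish, with all their derivatives, on $T^*\cap\Omega$, which is a fixed fraction of $T^*$. Apply Poincaré's inequality repeatedly to $f_0\in H^{k-1}$ and $f_1\in H^k$, using $u\in W^{k-1,\infty}$ for the convective term. This gives

$$
h_T^{1-d/2}\|f_0\|_T+\|f_1\|_{L^\infty(T)}\le C\Theta_T . \tag{26}
$$

*Step 2: a linear problem.* For given $n\in L^4$, consider (6) together with

$$
\mathcal B_h((e,\pi),(v,q))=\int_{\Omega_h}(f_0+n)\cdot v-\int_{\Omega_h}f_1(q-\bar q)-\bar q\int_{\Gamma_h}e\cdot\nu_h \tag{27}
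$$

for all $(v,q)\in\mathbb U_h^0\times\mathbb P_h$, where $\bar q$ is the mean of $q$. For $v=0$ and constant $q$ this is an identity. Thus (6) and (27) form a square linear system for $(u_h,p_h)$. When $n=(e\cdot\nabla)e$, equation (27) is equivalent to (5).

Given a solution, write $I_hu-u_h=\theta+\theta_\Gamma$, where $\theta\in\mathbb U_h^0$ and $\theta_\Gamma$ vanishes at all nodes off $\Gamma_h$. By (6) and (25), the polynomial $(I_hu-u_h)|_{T_a}$ is $O(h_{T_a}\Theta_{T_a})$ at $a^*$. Since $|a^*-a|\le Ch_{T_a}^2$, an inverse estimate gives
$$
h_{T_a}^{-1}|\theta_\Gamma(a)|\le C\big(\Theta_{T_a}+h\,h_{T_a}^{-d/2}\|G\|_{T_a}\big).
$$
Take $\eta=u-I_hu+\theta_\Gamma$, $\zeta=p-I_hp$ and $\vartheta=I_hp-p_h$. Then (14) holds with $\Theta$ replaced by
$$
\tilde\Theta|_T=C\max_{T'\cap T\ne\emptyset}\big(\Theta_{T'}+h\,h_{T'}^{-d/2}\|G\|_{T'}\big).
$$
So does (15), by (26) and (27). Here we use $e=\eta$ on $\Gamma_h$, and $\|v\|_T\le Ch_T\|\nabla v\|_T$ when $T$ has a vertex on $\Gamma_h$.

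By (12), $\langle\tilde\Theta\rangle\le C\mathsf K(\langle\Theta\rangle+h\langle G\rangle)$. Apply Proposition 1, use $\mathsf T\mathsf K\le C\mathsf T$, and absorb the term $Ch\,\mathsf T\langle G\rangle$ by (13). For small $h$ we obtain

$$
\langle G\rangle\le C\,\mathsf T\langle\Theta\rangle+C\|n\|_{L^4}\mathbf 1,\qquad
\max_TE_T\le C\big(\max_T\Theta_T+\|n\|_{L^4}\big). \tag{28}
$$

The same argument applies with $\Theta=0$ to the homogeneous system, and to the difference of two solutions. Hence the linear system is uniquely solvable, and $n\mapsto e$ is uniformly Lipschitz from $L^4$ to $W^{1,\infty}$.

*Step 3: the nonlinear problem.* Map $e'\in W^{1,\infty}(\Omega_h)^d$ to the error $e$ obtained with $n=(e'\cdot\nabla)e'$. On the ball of radius $\rho$, this map is bounded by $C(\max\Theta_T+\rho^2)$ and has Lipschitz constant $C\rho$. Moreover,
$$
\max_T\Theta_T\le C\big(h^{k-d/2}+\max_a\varepsilon_a/h(a)\big).
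$$
Fix $\rho$ small. The contraction principle now gives existence and local uniqueness. At the fixed point $\|n\|_{L^4}\le C\rho\max E_T$, so (28) gives $\max E_T\le C\max\Theta_T$.

*Step 4: passage to integrals.* By (11), $r(x)\simeq h(x)$. Since $\Theta$ is piecewise constant, $\langle\Theta\rangle_j\le Cr_j^{-d}\int_{2B_j}\Theta$. Therefore $(\mathsf K\langle\Theta\rangle)_i\le C\mathcal K\Theta(x)$ for every $x\in10B_i\cap\overline\Omega_h$. Averaging this bound over $\Gamma_h\cap4B_j$, for each $j\in\mathcal J$, gives $(\mathsf W\mathsf K\langle\Theta\rangle)_i\le C\mathcal W\mathcal K\Theta(x)$. Each simplex meets boundedly many balls, and $\Theta_T\le C\mathcal K\Theta(x)$ for $x\in T$. Thus (28) implies (24). □

## 5. Boundary stress error estimate

We now assume that the wall mesh is quasi-uniform, that is, $h(x)\simeq h_\Gamma$ on $\Gamma_h$. Let $\mathcal T_\Gamma$ be the set of simplices meeting $\Gamma_h$. The pair $(u_h,p_h)$ is the solution from Theorem 1.

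**Lemma 5.** *The modified stress satisfies*
$$
\|\mathbf t-\mathbf t_h\|_{L^\infty(\Gamma_h)}\le C\max_{T\in\mathcal T_\Gamma}(E_T+\Theta_T),\qquad
\|\mathbf t-\mathbf t_h\|_{L^2(\Gamma_h)}^2\le Ch_\Gamma^{d-1}\sum_{T\in\mathcal T_\Gamma}(E_T+\Theta_T)^2 .
$$

**Proof.** Consider a boundary face of a simplex $T$. Let $P$ be the averaged Taylor polynomial of $\sigma$ of degree $k-1$ on $T^*$. Then
$$
\|\sigma-P\|_{L^\infty(T^*)}+h_T^k\|P\|_{W^{k,\infty}(T^*)}\le C\Theta_T .
$$
The maps $\Pi$ and $\nu\circ\Pi$ are smooth near $\Gamma$. Let $\mathcal I$ denote nodal interpolation into $\mathbb B_h$. Comparing $\sigma$ with $P$ and using (9), we find on this face that

$$
|\mathbf t-\mathcal I\mathbf t|\le C\Theta_T,\qquad |\sigma_h(x^*)\nu^*-\mathbf t|\le C(E_T+\Theta_T). \tag{29}
$$

Integration by parts gives

$$
R_h(v)-\int_{\Gamma_h}\sigma\nu_h\cdot v=\int_{\Omega_h}(\sigma_h-\sigma):\nabla v+\big\{(u_h\cdot\nabla)u_h-(u\cdot\nabla)u+f_0\big\}\cdot v. \tag{30}
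$$

By (10), the integral $\int_{\Gamma_h}(\mathbf t_h-\mathcal I\mathbf t)\cdot v$ is the sum of (30) and
$$
\int_{\Gamma_h}\big\{(\sigma-\sigma_h)\nu_h+\sigma_h(x^*)\nu^*-\mathcal I\mathbf t\big\}\cdot v .
$$
Take for $v$ a vector Lagrange basis function of degree $k-1$ at a boundary node $a$. By (26) and (29),
$$
\Big|\int_{\Gamma_h}(\mathbf t_h-\mathcal I\mathbf t)\cdot v\Big|\le Ch_\Gamma^{d-1}\max_{T\ni a}(E_T+\Theta_T).
$$
The mass matrix of $\mathbb B_h$, divided by $h_\Gamma^{d-1}$, has its spectrum in a fixed compact subset of $(0,\infty)$. The entries of its inverse therefore decay exponentially in the graph distance [23]. Since the wall mesh is quasi-uniform, the inverse is uniformly bounded on $\ell^2$ and $\ell^\infty$. This bounds $\mathbf t_h-\mathcal I\mathbf t$, and (29) completes the proof. □

**Theorem 2.** *Let $(u,p)$ be a nonsingular solution as in Section 2. Assume (M1)–(M3), (9), and $h(x)\simeq h_\Gamma$ on $\Gamma_h$. Let $h$ and $\varepsilon/h_\Gamma$ be sufficiently small.*

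*(a) If $(u,p)\in W^{k+1,\infty}(\Omega)\times W^{k,\infty}(\Omega)$, then*

$$
\|\mathbf t-\mathbf t_h\|_{L^\infty(\Gamma_h)}\le C\frac{\varepsilon}{h_\Gamma}+C
\begin{cases}
h_\Gamma^k,&\gamma<\frac12,\\[2pt]
h_\Gamma^k\,|\ln h_\Gamma|,&\gamma=\frac12,\\[2pt]
h_\Gamma^{2k(1-\gamma)},&\gamma>\frac12 .
\end{cases} \tag{31}
$$

*(b) If the whole mesh is quasi-uniform, then*

$$
\|\mathbf t-\mathbf t_h\|_{L^2(\Gamma_h)}\le C\frac\varepsilon h+C
\begin{cases}
h^{k-1/2},&(u,p)\in H^{k+1}\times H^k,\\[2pt]
h^k,&(u,p)\in B^{k+3/2}_{2,1}\times B^{k+1/2}_{2,1}.
\end{cases} \tag{32}
$$

**Proof.** (a) Take $m=k$. We have $\Theta(y)\le C(h(y)^k+\varepsilon/h_\Gamma)$. Also $\mathcal K1\le C$ by (M3), and $\mathcal W1\le C$ on $\Gamma_h$. For $x\in\Gamma_h$, (M3) gives
$$
\int_{\Omega_h}\frac{h(y)^{2k}\,dy}{(h(x)+|x-y|)^{d+k}}
\le Ch_\Gamma^{2k(1-\gamma)}\int_{h_\Gamma}^{C}R^{k(2\gamma-1)-1}\,dR .
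$$
Evaluating this integral yields the three cases in (31). Hence $\mathcal K\Theta$ and $\mathcal W\mathcal K\Theta$ obey (31) on $\Gamma_h$.

Since $h\le Ch_\Gamma^{1-\gamma}$, the nonlinear term in (24) is at most $C(h_\Gamma^{2k(1-\gamma)}+\varepsilon/h_\Gamma)$, which also obeys (31). Apply (24) at a wall vertex of each $T\in\mathcal T_\Gamma$, and use Lemma 5.

(b) Take $m=1$. Let $\Theta^0$ be the first summand of $\Theta$ in (22). The second summand contributes at most $C\varepsilon/h$ to $\mathcal K\Theta$ and $\mathcal W\mathcal K\Theta$.

Let $O_j$, for $j\geq0$, be the part of $\Omega_h$ where $2^jh\le h+\operatorname{dist}(y,\Gamma_h)<2^{j+1}h$. Then
$$
\|\Theta^0\|_{O_j}\le Ch^k(2^jh)^s,
$$
with $s=0$ in the Sobolev case and $s=\frac12$ in the Besov case. The latter follows from the strip inequality
$$
\|f\|_{L^2(\{\operatorname{dist}(\cdot,\Gamma)<R\})}\le CR^{1/2}\|f\|_{B^{1/2}_{2,1}}
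$$
of [5, Lemma 2.1], applied on both sides of $\Gamma$.

Restrict the kernel of $\mathcal K$ to $\Gamma_h\times O_j$. Its integral over $O_j$ is at most $C2^{-j}$, and its integral over $\Gamma_h$ is at most $C4^{-j}/h$. Schur's test gives
$$
\|\mathcal K\Theta^0\|_{L^2(\Gamma_h)}\le C\sum_{j\ge0}2^{-3j/2}h^{-1/2}\,h^k(2^jh)^s\le Ch^{k-1/2+s}.
$$
The same test shows that $\mathcal W$ is bounded on $L^2(\Gamma_h)$.

It remains to bound the nonlinear term. The functions $\mathcal K\Theta$ and $\mathcal W\mathcal K\Theta$ change by bounded factors over distances $O(h)$, and the same holds with $\Theta^0$. In particular,
$$
\mathcal W\mathcal K\Theta^0(x)\le C\int_{\Omega_h}(h+|x-y|)^{-d}\,\mathcal K\Theta^0(y)\,dy .
$$
We have $\|\Theta^0\|_{L^4}\le Ch^{-d/4}\|\Theta^0\|\le Ch^{k-d/4}$. Young's convolution inequality and (24) therefore give
$$
\|G\|_{L^4}\le C\big(h^{k-d/4}|\ln h|+\varepsilon/h\big)+C\|e\|_{L^\infty}\|G\|_{L^4}.
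$$
The last term can be absorbed, by Theorem 1. Since $W^{1,4}\subset L^\infty$ and $k>d/2$,
$$
\|(e\cdot\nabla)e\|_{L^4}\le C\|G\|_{L^4}^2\le C(h^k+\varepsilon/h).
$$

Finally, each $T\in\mathcal T_\Gamma$ touches a boundary face. By the slow variation just noted, $E_T+\Theta_T$ is bounded by the right side of (24) at every point of that face. Summation and Lemma 5 give (32). □

**Remark 2** (*Rates and cost*). Suppose that $\varepsilon=O(h_\Gamma^{k+1})$. This holds for exact wall data, and for $k=2$ with the data of Remark 1. For $\gamma<\frac12$, estimate (31) then attains the approximation order of $\mathbb B_h$.

Meshes with $h(x)\simeq h_\Gamma^{1-\gamma}(h_\Gamma+\operatorname{dist}(x,\Gamma))^\gamma$ satisfy (M3) and have $N\simeq\int h(x)^{-d}dx$ elements. For $\gamma=\frac12$ we have $h_\Gamma\simeq h^2$, so the error is $O(h^{2k}|\ln h|)$. In two dimensions this is $O(N^{-k}(\ln N)^{k+1})$, whereas the rate of [1, Theorem 4], where $k=2$, is $N^{-3/4}$. In three dimensions, any $\frac13<\gamma<\frac12$ gives $N\simeq h_\Gamma^{-2}$ and error $O(N^{-k/2})$.

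**Remark 3** (*Exact fit*). If $\Omega_h=\Omega$, take $a^*=a$, $g_a=g(a)$, $x^*=x$ and $\nu^*=\nu$. Then $\varepsilon=0$ and $\mathbf t_h=\mathbf t_h^0$. In this setting Theorem 2 applies to the unmodified stress, and the first case of (32) with $k=2$ is the rate of [1, Theorem 4].

## 6. The unmodified method on a peristaltic channel

The wall data (7) have $\varepsilon=O(h^2)$, for which Theorem 2 gives only first order. We show that this loss really occurs.

**Theorem 3.** *Let $\Omega$ be a smooth peristaltic channel whose walls are not both straight, and let $(u,p)$ be a nonsingular solution. Take $k=2$, the wall data (7), and the stress (8). On every quasi-uniform family satisfying (M1) and (M2),*
$$
\|\mathbf t-\mathbf t_h^0\|_{L^\infty(\Gamma_h)}\le Ch
$$
*for small $h$. There is such a family, and a constant $c_0>0$, for which*
$$
\inf_{c\in\mathbb R}\|\mathbf t+c\,\nu\circ\Pi-\mathbf t_h^0\|_{L^1(\Gamma_h)}\ge c_0h
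$$
*for all small $h$. Thus the loss cannot be repaired by changing the constant in $p$.*

**Proof.** The solution is smooth. Theorem 1 and the boundary condition give

$$
\|[e,\pi]\|_{L^\infty(\Omega_h)}\le Ch,\qquad \|e\|_{L^\infty(\Gamma_h)}\le Ch^2. \tag{33}
$$

The correction in (10) has an $O(h)$ integrand, so the upper bound follows from Theorem 2(a) and the stability of the mass matrix.

*Step 1: the meshes.* Parameterize a non-straight wall by arc length as $X(s)$, with $\tau'=-\kappa\nu$ and $\nu'=\kappa\tau$. We take this wall to be $\Gamma^+$; for $\Gamma^-$ only the sign of the main term changes. A channel wall of constant curvature is straight. Hence there is an arc $J$ on which $\kappa'$ has a strict sign.

Use coordinates $X(s)-y\nu(s)$ near $J$. Choose a smooth cutoff $\chi\ge0$, supported in this chart and not identically zero on $J$. Choose a second cutoff $\chi_0$ in the chart that equals one near the support of $\chi$.

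Start with a quasi-uniform family in which every triangle has an interior vertex and the vertices on this wall are $X(jh)$. In this proof $h$ denotes that spacing, which is comparable to the mesh size. Such a family is obtained by mapping uniform grids on a flat channel by a diffeomorphism that has constant speed along the wall.

Let $h\le\mu\le1$ and $\xi=\mu/h$. Move each vertex by
$$
(s,y)\mapsto\big(s+\alpha\,\xi^{-1}\chi_0(s,y)\sin\xi s,\ y\big).
$$
This displacement preserves the wall and has Lipschitz constant at most $C\alpha$. Fix $0<\alpha<1$ small. The new straight-sided meshes are shape regular and quasi-uniform, and satisfy (M1) and (M2), uniformly in $\mu$. In what follows, $O(\cdot)$ is uniform in $\mu$ and $h$, while $o(\cdot)$ refers to $h\to0$ with $\mu$ fixed.

Define $\beta$ by $\beta(z+\alpha\sin z)=1+\alpha\cos z$. It is smooth, even, $2\pi$-periodic, and strictly decreasing on $[0,\pi]$. Therefore

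$$
c_\alpha:=\frac1{2\pi}\int_0^{2\pi}\beta^2\cos z\,dz>0,\qquad \int_0^{2\pi}\beta^2\sin z\,dz=0. \tag{34}
$$

Let $s_j$ be the parameters of the new wall vertices. Near the support of $\chi$, the arc lengths satisfy

$$
h_j:=s_{j+1}-s_j=h\,\beta(\xi s)\,(1+O(\mu))\qquad\text{for }s\in[s_{j-1},s_{j+2}]. \tag{35}
$$

*Step 2: a test function.* Set
$$
\phi=\chi e^{-\xi y}\big\{(1+\xi y)\cos(\xi s)\,\nu-\xi y\sin(\xi s)\,\tau\big\},\qquad
\psi=-\frac{2\xi}{Re}\,\chi e^{-\xi y}\cos(\xi s).
$$
For a flat wall and $\chi=1$, this is an exact Stokes solution with $D(\phi)=0$ at $y=0$. In general, each additional term contains either a factor $y$ or a derivative of $\chi$ or of the geometry. Each such term gains a factor $\xi^{-1}$. Since $y\ge-Ch^2$ on $\Omega_h$, we obtain

$$
|\nabla\cdot\phi|+\xi^{-1}|\nabla\cdot\sigma(\phi,\psi)|\le Ce^{-\xi y/2}\ \text{ in }\Omega_h,\qquad
\sigma(\phi,\psi)\nu_h=\frac{2\xi}{Re}\chi\cos(\xi s)\,\nu+O(1)\ \text{ on }\Gamma_h. \tag{36}
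$$

Let $q=I_h\psi$. Obtain $v$ from $I_h\phi$ by replacing the value at each wall midpoint with the mean of the two endpoint values. Then $v|_{\Gamma_h}\in\mathbb B_h$, and $v=\chi\cos(\xi s)\nu+O(\mu^2)$ on $\Gamma_h$. Moreover,

$$
\|[\phi-v,\psi-q]\|_{L^1(\Omega_h)}\le C\mu^2. \tag{37}
$$

Indeed, interpolation contributes $O(h^2\xi^3e^{-\xi y/2})$ pointwise. The change at the midpoints contributes $O(h\xi^2)$ on a strip of width $O(h)$. Note also that $\|v\|_{L^1}\le C/\xi$ and $\|q\|_{L^1}\le C$.

*Step 3: the effect of the wall data.* The residuals $f_0$ and $f_1$ are $O(h^2)$ on $\Omega_h$. By (27) and (33), $\int_{\Omega_h}q\,\nabla\cdot e=O(h^2)$. Thus (30), (33) and (37) give
$$
\int_{\Gamma_h}(\sigma\nu_h-\mathbf t_h^0)\cdot v=\mathcal A_h((e,\pi),(v,q))+o(h)=\mathcal A_h((e,\pi),(\phi,\psi))+O(\mu^2h)+o(h).
$$
By symmetry and integration by parts,
$$
\mathcal A_h((e,\pi),(\phi,\psi))=\int_{\Gamma_h}e\cdot\sigma(\phi,\psi)\nu_h-\int_{\Omega_h}\big\{e\cdot(\nabla\cdot\sigma(\phi,\psi))+\pi\,\nabla\cdot\phi\big\}.
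$$
From (33) we have $|e|\le C(h^2+h|y|)$. By (36), the volume integral is $O(h^2+h/\xi)=o(h)$.

Lemma B and (35) show that the mean of $e\cdot\nu$ over an edge is $\frac14\kappa'h^2\beta(\xi s)^2+O(\mu h^2)$, for any $s$ on that edge. The factor $\chi\cos(\xi s)$ varies by $O(\mu)$ along the edge. Hence the boundary integral equals
$$
\frac{\mu h}{2Re}\int_J\chi\kappa'\,\beta(\xi s)^2\cos(\xi s)\,ds+O(\mu^2h)+o(h).
$$
Since $\xi\to\infty$, periodic averaging and (34) yield

$$
\int_{\Gamma_h}(\sigma\nu_h-\mathbf t_h^0)\cdot v=\frac{c_\alpha\mu h}{2Re}\int_J\chi\kappa'\,ds+O(\mu^2h)+o(h). \tag{38}
$$

*Step 4: the effect of the polygonal normal.* Let $\bar s_j=(s_j+s_{j+1})/2$. On the $j$th edge,
$$
\mathbf t-\sigma\nu_h=\kappa\,(s-\bar s_j)\,\sigma\tau+O(h^2).
$$
Put $f=\chi\kappa\,\nu\cdot\sigma\tau$. Taylor expansion about $\bar s_j$, followed by (35), gives

$$
\begin{aligned}
\int_{\Gamma_h}(\mathbf t-\sigma\nu_h)\cdot v
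&=\sum_j\frac{h_j^3}{12}\,(f\cos\xi s)'(\bar s_j)+O(\mu^2h)+o(h)\\
&=-\frac{\mu h}{12}\int_Jf\,\beta(\xi s)^2\sin(\xi s)\,ds+O(\mu^2h)+o(h)\\
&=O(\mu^2h)+o(h).
\end{aligned} \tag{39}
$$

The last equality uses (34).

*Step 5: the lower bound.* Choose $C_1$ large, independently of $\mu$. If $|c|\ge C_1h$, the assertion follows from the upper bound and the triangle inequality. If $|c|<C_1h$, then $c\int_{\Gamma_h}(\nu\circ\Pi)\cdot v=O(\mu^2h)+o(h)$. Adding (38) and (39), we get, uniformly in such $c$,
$$
\Big|\int_{\Gamma_h}(\mathbf t+c\,\nu\circ\Pi-\mathbf t_h^0)\cdot v\Big|
\ge\frac{c_\alpha\mu h}{2Re}\Big|\int_J\chi\kappa'\,ds\Big|-C\mu^2h-o(h).
$$
The integral over $J$ is nonzero. Fix $\mu$ small and then let $h\to0$. Since $\|v\|_{L^\infty}\le C$, the lower bound follows. □

**Remark 4** (*Correcting the normal is not enough*). By (9) and (33), the correction in (10), tested with $v$, differs from the left side of (39) by $O(h^2)$. The lower bound therefore also holds for $\mathbf t_h$ if the wall data (7) are retained.

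## 7. Conclusion

A polygon lies within $O(h^2)$ of a smooth wall, but the resulting error in the wall velocity can oscillate on the scale of the mesh. It can then produce an $O(h)$ error in the stress. Conditions (6) and (10) remove this loss without curved elements. For smooth flows they give the full order of the stress space in the maximum norm, even on meshes that coarsen substantially away from the wall.

The results are restricted to smooth walls and nonsingular steady flows, and the constants depend on the Reynolds number. Theorem 3 concerns the worst case over quasi-uniform meshes and does not exclude faster convergence on special meshes. We have not shown that the logarithm at $\gamma=\frac12$ is necessary. An error estimate for the complete shape gradient of [1] would also require bounds for the adjoint stresses and the curvature, which are not treated here.

## Appendix A. Local regularity

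Let $\ell^*w=-(u\cdot\nabla)w+(\nabla u)^\dagger w$ be the formal adjoint of $\ell$.

**Lemma A.** *Let $y\in\Omega$ and $0<R\le1+\operatorname{diam}\Omega$. Suppose that $(w,q)\in H^1\times L^2$ satisfies $-\nabla\cdot\sigma(w,q)+\ell w=0$ in $\Omega\cap B(y,R)$, or the same equation with $\ell^*$. Suppose also that $\nabla\cdot w$ is constant there, and that $w=0$ on $\Gamma\cap B(y,R)$. Then*
$$
[w,q](y)+R^m|\nabla^m(\nabla w,q)(y)|\le CR^{-d/2}\|[w,q]\|_{B(y,R)} .
$$

**Proof.** We may assume that $R$ is smaller than a fixed constant. Put $M=R^{-d/2}\|[w,q]\|_{B(y,R)}$.

If $B(y,R/8)\subset\Omega$, work in that ball and let $c$ be the mean of $w$ over it. Otherwise, work in $\Omega\cap B(y_0,R/2)$, where $y_0\in\Gamma$ is closest to $y$, and let $c=0$. In both cases $|c|\le CM$. Set
$$
\tilde w(x)=R^{-1}\big(w(y+Rx)-c\big),\qquad \tilde q(x)=q(y+Rx).
$$
By Poincaré's inequality, $\|\tilde w\|_{H^1}+\|\tilde q\|_{L^2}\le CM$ on the rescaled region.

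The pair $(\tilde w,\tilde q)$ solves a Stokes system with constant divergence of size $O(M)$. Its lower order coefficients are bounded in $C^{m-1,1/2}$. Its force is $-R(\ell c)(y+Rx)$, or the analogue with $\ell^*$, and has $C^{m-1,1/2}$ norm at most $CM$. The rescaled walls are uniformly smooth.

The local $W^{2,s}$ and Schauder estimates for the Stokes system, in the interior and at a no-slip boundary [20,24], now bound $(\tilde w,\tilde q)$ in $C^{m+1,1/2}\times C^{m,1/2}$ near $x=0$ by $CM$. Scaling back proves the lemma. □

## Appendix B. Expansions along the wall

Consider a wall vertex $X(s)$ with adjacent arc lengths $h_\pm$. In this appendix $h$ is the local mesh size. We have $\tau''=-\kappa'\nu-\kappa^2\tau$ and $l_\pm=h_\pm(1+O(h^2))$. Taylor expansion of the two chords gives
$$
\tau_\pm\cdot\nu(s)=\mp\tfrac12\kappa h_\pm-\tfrac16\kappa'h_\pm^2+O(h^3).
$$
The first order terms cancel in (7). Hence, at the vertex,

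$$
(\tau-\hat\tau)\cdot\nu=\tfrac16\kappa'h_-h_++O(h^3),\qquad |\tau-\hat\tau|=O(h^2). \tag{40}
$$

**Lemma B.** *Let $u$ be smooth and divergence free in $\Omega$, with $u=\tau$ on $\Gamma^+$. On the edge from $X(s_j)$ to $X(s_{j+1})$, the mean of $(u-\hat\tau)\cdot(\nu\circ\Pi)$ is*
$$
\tfrac1{12}\,\kappa'(s_j)\,h_j\,(h_{j-1}+h_j+h_{j+1})+O(h^3).
$$

**Proof.** Differentiating $u(X(s))=\tau$ gives $\tau\cdot(\nabla u)\tau=0$. Incompressibility then gives $\nu\cdot(\nabla u)\nu=0$. A second differentiation gives $\nabla^2u[\tau,\tau]-\kappa(\nabla u)\nu=\tau''$, and so $\nu\cdot\nabla^2u[\tau,\tau]=-\kappa'$.

Let $I_1u$ be the linear interpolant of $u$ on the edge. The mean of $(u-I_1u)\cdot\nu$ is
$$
-\tfrac1{12}h_j^2\,\nu\cdot\nabla^2u[\tau,\tau]+O(h^3)=\tfrac1{12}\kappa'h_j^2+O(h^3).
$$
By (40), the mean of $(I_1u-\hat\tau)\cdot\nu$ is $\frac1{12}\kappa'h_j(h_{j-1}+h_{j+1})+O(h^3)$. Adding the two means proves the lemma. □
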